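# The characteristic polynomial of a null-space preconditioned saddle point matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central-null preconditioner for a symmetric saddle point matrix is built from exact solves with a basis of the constraints and a symmetric positive definite approximation $\widetilde N$ to the null-space matrix $N$. Pestana and Rees showed that each nonunit eigenvalue of the preconditioned matrix is a zero of a quadratic whose coefficients involve two unknown Rayleigh quotients. Under the same hypotheses we describe all the eigenvalues at once. Up to a known factor, the characteristic polynomial is a convex combination of products of these quadratics, with the Rayleigh quotients replaced by eigenvalues of $N^{-1}\widetilde N$ and $N^{-1}A_{22}$, where $A_{22}$ is the nonbasic part of the leading block. For every saddle point matrix considered, this gives the exact convex hull of the characteristic polynomials that are compatible with these two spectra. We also obtain the exact set of possible nonunit eigenvalues, and attained bounds on the coefficients and on a smoothed eigenvalue counting function. The main tool is a maximum principle for $\det(xI-yX-zY)$, where $X$ and $Y$ are Hermitian with prescribed eigenvalues, that strengthens determinantal theorems of Fiedler and Drury.

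**Key words.** preconditioning, saddle point systems, null-space method, characteristic polynomial, hyperbolic polynomials

**AMS subject classifications.** 65F08, 65F10, 15A15, 15A18, 15A42

## 1. Introduction

This paper concerns preconditioners for the saddle point matrix

$$
\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}&B_1^T\\A_{21}&A_{22}&B_2^T\\B_1&B_2&0\end{bmatrix},
\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, and $p:=n-m\ge1$. Throughout, $B_1\in\mathbb R^{m\times m}$ is nonsingular, and $A$ is symmetric positive semidefinite and positive definite on $\ker B$. Such matrices are common in optimization, fluid flow, and network analysis [1].

The *null-space method* reduces a system with $\mathcal A$ to one with the positive definite $p\times p$ matrix

$$
N=Z^TAZ,\qquad Z=\begin{bmatrix}-B_1^{-1}B_2\\I\end{bmatrix}.
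$$

Pestana and Rees [15] derived four preconditioners from this method, each using a symmetric positive definite approximation $\widetilde N$ to $N$. For three of them, the preconditioned matrix has the eigenvalue $1$ and the eigenvalues of $\widetilde N^{-1}N$. The fourth and cheapest is the *central-null preconditioner*

$$
\mathcal P_{cn}=\begin{bmatrix}A_{11}&0&B_1^T\\0&\widetilde N&0\\B_1&0&0\end{bmatrix}.
$$

By [15, Theorem 2.1], every eigenvalue $\lambda\neq1$ of $\mathcal P_{cn}^{-1}\mathcal A$ is a zero of

$$
q(\lambda;\mu,\sigma):=\mu\lambda^2-(\mu+\sigma)\lambda+1,\qquad
\mu=\frac{\boldsymbol u^*\widetilde N\boldsymbol u}{\boldsymbol u^*N\boldsymbol u},\quad
\sigma=\frac{\boldsymbol u^*A_{22}\boldsymbol u}{\boldsymbol u^*N\boldsymbol u},
\tag{1.2}
$$

where $\boldsymbol u$ is part of the corresponding eigenvector. This confines the eigenvalues to a region, but it treats them one at a time, and only the ranges of $\mu$ and $\sigma$ are known in advance. Pestana and Rees observe that the distribution of eigenvalues inside the region affects convergence and is harder to determine.

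Related analyses of block preconditioners [2, 12] and damped systems [8] also give enclosures for individual eigenvalues. Southworth and Olivier [16] find the whole spectrum under block diagonal preconditioning in cases that correspond here to $\widetilde N=\pm N$ and $\widetilde N=\pm A_{22}$. There a single generalized eigenvalue problem decouples the system. In general $N$, $\widetilde N$, and $A_{22}$ cannot be diagonalized together.

We show that the decoupled formula nevertheless holds *on average*. Let $\mu_j$ and $\sigma_j$ be the eigenvalues of $N^{-1}\widetilde N$ and $N^{-1}A_{22}$. Our main result, Theorem 2.4, is that

$$
\det(\lambda I-\mathcal P_{cn}^{-1}\mathcal A)
=\frac{(\lambda-1)^{2m-p}}{\mu_1\cdots\mu_p}\sum_{\pi}w_\pi\prod_{j=1}^p q(\lambda;\mu_j,\sigma_{\pi(j)}),
\tag{1.3}
$$

where $\pi$ runs over the permutations of $\{1,\dots,p\}$ and the $w_\pi$ are probability weights that do not depend on $\lambda$. For every $\mathcal A$, each single term occurs for some $\widetilde N$ with the same $\mu_j$. Thus (1.3) identifies the convex hull of the possible characteristic polynomials exactly.

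Behind (1.3) is a result on Hermitian matrices $X$ and $Y$ with eigenvalues $a_j$ and $b_j$:

$$
\det(xI-yX-zY)\in\operatorname{conv}\Big\{\prod_{j=1}^p(x-ya_j-zb_{\pi(j)})\Big\}_\pi ,
\tag{1.4}
$$

with the convex hull taken in the space of polynomials in $x,y,z$.

Several specializations of (1.4) are known. Fiedler [6] proved it at each fixed real point $(x,y,z)$. Drury proved it as a statement about polynomials in $x$ for fixed real $y,z$ [4], and later at each fixed complex point [5]. The latter is the essentially Hermitian case of the determinantal conjecture of Marcus and de Oliveira [11, 14]. These theorems allow the weights to change with $(y,z)$. Since (1.3) evaluates (1.4) along the conic $(1,\lambda-\lambda^2,\lambda)$, they would give different weights for each $\lambda$.

Two further results help to place (1.4). Averaging its left-hand side over all orthogonal conjugates of $Y$ gives uniform weights [10]. On the other hand, the weights cannot in general be made to depend on the eigenvectors alone [3]. To our knowledge (1.4) is new.

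In section 2 we derive (1.3) from a maximum principle, and deduce results on the location and distribution of the eigenvalues. Section 3 proves the maximum principle and does not involve saddle point matrices. Section 4 contains two examples, and section 5 concludes.

## 2. The central-null preconditioner

We fix $\mathcal A$, and hence the eigenvalues $\sigma_1\ge\dots\ge\sigma_p\ge0$ of $N^{-1}A_{22}$. We also fix $\mu_1\ge\dots\ge\mu_p>0$. Let $\mathcal N$ be the set of symmetric positive definite $\widetilde N$ for which $N^{-1}\widetilde N$ has the eigenvalues $\mu_j$. All members of $\mathcal N$ give the same eigenvalues for the other three preconditioners of [15]. We ask what they can give for $\mathcal P_{cn}$.

### 2.1. Reduction to a symmetric pencil

Let $\mathcal V$ be the affine space of real homogeneous polynomials $f(x,y,z)$ of degree $p$ with $f(1,0,0)=1$. For $a,b\in\mathbb R^p$, let $\mathcal F(a,b)\subset\mathcal V$ consist of the forms

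$$
f(x,y,z)=\det(xI-yX-zY),
\tag{2.1}
$$

where $X$ and $Y$ are real symmetric with eigenvalues $a$ and $b$. This set is the image of the special orthogonal group under a continuous map, so it is compact and connected. Commuting pairs give exactly the forms

$$
f_\pi=\prod_{j=1}^p(x-ya_j-zb_{\pi(j)}).
$$

For $f\in\mathcal V$ we put $\chi_f(\lambda)=f(1,\lambda-\lambda^2,\lambda)$, which depends linearly on $f$.

**Lemma 2.1.** *Let $\widetilde N\in\mathcal N$, $M=N^{-1/2}\widetilde NN^{-1/2}$, $\Sigma=N^{-1/2}A_{22}N^{-1/2}$, and*

$$
\chi(\lambda)=\det\big(I+\lambda(\lambda-1)M-\lambda\Sigma\big).
$$

*Then*

$$
\det(\lambda I-\mathcal P_{cn}^{-1}\mathcal A)=\frac{(\lambda-1)^{2m-p}}{\mu_1\cdots\mu_p}\,\chi(\lambda).
\tag{2.2}
$$

*As $\widetilde N$ ranges over $\mathcal N$, the polynomial $\chi$ ranges over $\{\chi_f:f\in\mathcal F(\mu,\sigma)\}$.*

*Proof.* Following [15], set

$$
\widehat A=\begin{bmatrix}A_{11}&B_1^T\\B_1&0\end{bmatrix},\qquad \widehat B=\begin{bmatrix}A_{21}&B_2^T\end{bmatrix}.
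$$

Then $\widehat A$ is nonsingular and $N=A_{22}-\widehat B\widehat A^{-1}\widehat B^T$. Exchanging the last two block rows and columns turns $\lambda\mathcal P_{cn}-\mathcal A$ into

$$
\begin{bmatrix}(\lambda-1)\widehat A&-\widehat B^T\\-\widehat B&\lambda\widetilde N-A_{22}\end{bmatrix}.
$$

For $\lambda\ne1$, the Schur complement of the leading block is

$$
(\lambda-1)^{-1}\big(N+\lambda(\lambda-1)\widetilde N-\lambda A_{22}\big).
$$

Taking determinants and dividing by $\det\widehat A\,\det\widetilde N$ gives (2.2).

We have $\chi=\chi_f$ for $f=\det(xI-yM-z\Sigma)$. As $\widetilde N$ ranges over $\mathcal N$, the matrix $M$ ranges over all real symmetric matrices with eigenvalues $\mu_j$. Since (2.1) is unchanged by a simultaneous orthogonal similarity, $f$ ranges over all of $\mathcal F(\mu,\sigma)$. ∎

The $2p$ zeros $\lambda_1,\dots,\lambda_{2p}$ of $\chi$ are therefore the eigenvalues of $\mathcal P_{cn}^{-1}\mathcal A$, except that the multiplicity of $1$ differs by $2m-p$.

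A form $f\in\mathcal V$ is *hyperbolic* if $f(\cdot,y,z)$ has only real zeros for all real $y,z$. We use the following theorem, formerly the Lax conjecture.

**Theorem 2.2** (Helton and Vinnikov [7]; Lewis, Parrilo, and Ramana [9]). *A form $f\in\mathcal V$ is hyperbolic if and only if it can be written as (2.1) with real symmetric $p\times p$ matrices $X$ and $Y$.*

The eigenvalues of $X$ and $Y$ are the zeros of $f(\cdot,1,0)$ and $f(\cdot,0,1)$. Consequently, complex Hermitian matrices with eigenvalues $a$ and $b$ also give a form in $\mathcal F(a,b)$.

Our main tool is the next result, which is proved in section 3.

**Theorem 2.3.** *Let $a,b\in\mathbb R^p$. Suppose that $G$ is twice continuously differentiable, with positive semidefinite Hessian, on an open subset of $\mathcal V$ that contains $\mathcal F(a,b)$. Then*

$$
\max_{f\in\mathcal F(a,b)}G(f)=\max_\pi G(f_\pi).
$$

*In particular, $\mathcal F(a,b)\subset\operatorname{conv}\{f_\pi\}$, so that (1.4) holds.*

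The open set need not be convex. We use this freedom in Corollary 2.8.

### 2.2. The characteristic polynomial

Write

$$
\chi_\pi(\lambda)=\prod_{j=1}^p q(\lambda;\mu_j,\sigma_{\pi(j)}).
$$

**Theorem 2.4.** *For every $\widetilde N\in\mathcal N$ there are weights $w_\pi\ge0$, with sum $1$ and independent of $\lambda$, such that (1.3) holds. If $p\ge2$, they can be chosen so that at most $2p-2$ are nonzero. Conversely, for every $\pi$ there is an $\widetilde N\in\mathcal N$ for which (1.3) holds with $w_\pi=1$. Hence*

$$
\operatorname{conv}\{\chi:\widetilde N\in\mathcal N\}=\operatorname{conv}\{\chi_\pi\}.
$$

*Proof.* By Lemma 2.1, $\chi=\chi_f$ for some $f\in\mathcal F(\mu,\sigma)$. Theorem 2.3 gives $f=\sum_\pi w_\pi f_\pi$. Since $\chi_{f_\pi}=\chi_\pi$, we obtain $\chi=\sum_\pi w_\pi\chi_\pi$, and (1.3) follows from (2.2). The converse follows from Lemma 2.1, because $f_\pi\in\mathcal F(\mu,\sigma)$.

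All the $\chi_\pi$ have the same coefficients of $1$, $\lambda$, and $\lambda^{2p}$, and the same value $\prod_j(1-\sigma_j)$ at $\lambda=1$. For $p\ge2$ these four conditions are independent, so the $\chi_\pi$ lie in an affine space of dimension $2p-3$. Carathéodory's theorem bounds the number of weights. ∎

Thus any convex function of $\chi$ attains its maximum over $\mathcal N$ at one of the $\chi_\pi$. For the coefficients we can say which one. Let $e_k$ be the $k$th elementary symmetric function of $1/\lambda_1,\dots,1/\lambda_{2p}$, and let $e_k^\pi$ be its value when $\chi=\chi_\pi$.

**Corollary 2.5.** *Let $\iota(j)=j$ and $\kappa(j)=p+1-j$. For every $\widetilde N\in\mathcal N$,*

$$
e_k^{\iota}\le e_k\le e_k^{\kappa},\qquad k=1,\dots,2p.
$$

*All the lower bounds are attained by one member of $\mathcal N$, and so are all the upper bounds.*

*Proof.* Since $\chi(0)=1$, the number $e_k$ is the coefficient of $t^k$ in $\chi(-t)$. Hence $e_k=\sum_\pi w_\pi e_k^\pi$. Direct expansion gives

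$$
q(\lambda;\mu,\sigma)\,q(\lambda;\mu',\sigma')-q(\lambda;\mu,\sigma')\,q(\lambda;\mu',\sigma)
=\lambda^2(\lambda-1)(\mu-\mu')(\sigma-\sigma').
\tag{2.3}
$$

Each $q(-t;\mu_i,\sigma_j)$ has nonnegative coefficients in $t$. By (2.3), a transposition that undoes an inversion of $\pi$ therefore cannot increase any coefficient of $\chi_\pi(-t)$. So $e_k^\iota\le e_k^\pi\le e_k^\kappa$ for every $\pi$. Attainment follows from Theorem 2.4. ∎

### 2.3. The location of the eigenvalues

Let $\Omega$ be the compact set of all zeros of $\chi$ as $\widetilde N$ ranges over $\mathcal N$. A number other than $1$ lies in $\Omega$ exactly when it is an eigenvalue of $\mathcal P_{cn}^{-1}\mathcal A$ for some $\widetilde N\in\mathcal N$.

Given $a_1\ge\dots\ge a_p$ and $s\in[a_p,a_1]$, let $a'$ be the smallest entry with $a'\ge s$, and let $a''$ be the largest entry with $a''\le s$. Define the interval

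$$
V(a,s)=\big[(a'-s)(s-a''),\ (a_1-s)(s-a_p)\big].
$$

This is the set of variances of probability distributions on the $a_j$ with mean $s$. Indeed, the two bounds follow by averaging $(a_j-a')(a_j-a'')\ge0$ and $(a_1-a_j)(a_j-a_p)\ge0$. They are attained by distributions on at most two points, and mixtures of these give the values in between.

Part (a) of the next theorem also follows from Fiedler's inequality [6]. Part (b) adapts Wielandt's argument for sums of normal matrices [18], with Theorem 2.2 used to return to real matrices.

**Theorem 2.6.**

(a) *A real number $t$ lies in $\Omega$ if and only if $\min_\pi\chi_\pi(t)\le0\le\max_\pi\chi_\pi(t)$.*

(b) *For nonreal $\zeta$, put $\mu_*=|\zeta|^{-2}$ and $\sigma_*=1-|1-1/\zeta|^2$. Then $\zeta\in\Omega$ if and only if $\mu_*\in[\mu_p,\mu_1]$, $\sigma_*\in[\sigma_p,\sigma_1]$, and the intervals $|\zeta-1|^2\,V(\mu,\mu_*)$ and $V(\sigma,\sigma_*)$ intersect.*

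*Proof.* In (a), necessity follows from Theorem 2.4. Sufficiency follows from Lemma 2.1, since $\mathcal F(\mu,\sigma)$ is connected and contains every $f_\pi$.

For (b), note that $q(\zeta;\mu_*,\sigma_*)=0$. Therefore

$$
I+\zeta(\zeta-1)M-\zeta\Sigma=\zeta\big[(\zeta-1)(M-\mu_*I)-(\Sigma-\sigma_*I)\big].
$$

So $\chi(\zeta)=0$ if and only if some unit vector $\boldsymbol u\in\mathbb C^p$ satisfies

$$
(\zeta-1)(M-\mu_*I)\boldsymbol u=(\Sigma-\sigma_*I)\boldsymbol u.
\tag{2.4}
$$

Suppose that (2.4) holds. Multiplying by $\boldsymbol u^*$, and using that $\zeta$ is nonreal, gives $\boldsymbol u^*M\boldsymbol u=\mu_*$ and $\boldsymbol u^*\Sigma\boldsymbol u=\sigma_*$. Hence $\|(M-\mu_*I)\boldsymbol u\|^2\in V(\mu,\mu_*)$ and $\|(\Sigma-\sigma_*I)\boldsymbol u\|^2\in V(\sigma,\sigma_*)$. Taking norms in (2.4) shows that the two intervals in the statement meet.

Conversely, suppose that the conditions hold, and take any $\widetilde N\in\mathcal N$. There are unit vectors $\boldsymbol u,\boldsymbol v$ with $\boldsymbol u^*M\boldsymbol u=\mu_*$ and $\boldsymbol v^*\Sigma\boldsymbol v=\sigma_*$ for which the pairs

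$$
\big(\boldsymbol v,\ (\Sigma-\sigma_*I)\boldsymbol v\big)\quad\text{and}\quad\big(\boldsymbol u,\ (\zeta-1)(M-\mu_*I)\boldsymbol u\big)
$$

have the same Gram matrix. A unitary matrix $U$ maps the first pair to the second, and (2.4) then holds with $U\Sigma U^*$ in place of $\Sigma$. Thus $f=\det(xI-yM-zU\Sigma U^*)$ satisfies $\chi_f(\zeta)=0$. By Theorem 2.2, $f\in\mathcal F(\mu,\sigma)$, and Lemma 2.1 shows that $\zeta\in\Omega$. ∎

*Remark 2.7.* Every point of $\Omega$ is a zero of $q(\cdot;\mu,\sigma)$ for some $(\mu,\sigma)\in[\mu_p,\mu_1]\times[\sigma_p,\sigma_1]$. For a nonreal point take $(\mu_*,\sigma_*)$. For a real point $t$, if $q(t;\cdot,\cdot)$ had no zero on this rectangle, then all $\chi_\pi(t)$ would have the same strict sign. We thus recover the enclosure given by (1.2) and the ranges of $\mu$ and $\sigma$, and Theorem 2.6 says exactly which of its points occur. Also, since $\sigma_*<1$, the spectrum is real for every $\widetilde N$ whenever $\sigma_p\ge1$. This was noted for $\widetilde N=N$ in [15, Remark 2.3].

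### 2.4. The distribution of the eigenvalues

Let $\eta_0=\max\{|\operatorname{Im}\lambda|:\lambda\in\Omega\}$. Theorem 2.6 determines $\eta_0$ and shows that $\eta_0<\mu_p^{-1/2}$. For real $t$ and $\eta>\eta_0$, define

$$
\nu(t,\eta)=\sum_{j=1}^{2p}\arg(t+\mathrm i\eta-\lambda_j),
$$

with each argument in $(0,\pi)$. A term is close to its upper limit when $\lambda_j$ lies far to the right of $t$, and close to $0$ when it lies far to the left. Up to normalization, $\nu$ is therefore a count of the zeros to the right of $t$, smoothed on the scale $\eta$. If $\sigma_p\ge1$, every $\eta>0$ is allowed. Let $\nu_\pi$ be the value of $\nu$ when $\chi=\chi_\pi$.

**Corollary 2.8.** *For every $\widetilde N\in\mathcal N$, every real $t$, and every $\eta>\eta_0$,*

$$
\min_\pi\nu_\pi(t,\eta)\le\nu(t,\eta)\le\max_\pi\nu_\pi(t,\eta).
$$

*For each $(t,\eta)$ both bounds are attained in $\mathcal N$.*

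*Proof.* Put $\zeta=t+\mathrm i\eta$. Let $\mathcal U$ be the set of $f\in\mathcal V$ for which $\chi_f$ has a positive coefficient of $\lambda^{2p}$ and all its zeros have imaginary part less than $\eta$. This set is open and contains $\mathcal F(\mu,\sigma)$. On $\mathcal U$ we can write $\chi_f(\zeta)=re^{\mathrm i\vartheta}$, where $r>0$ and $\vartheta$ is the sum that defines $\nu$, taken over the zeros of $\chi_f$. The function $\vartheta$ is continuous on $\mathcal U$.

In polar coordinates on the plane, the Hessian of a function $r\,g(\vartheta)$ has eigenvalues $0$ and $(g''+g)/r$. Take

$$
g(\vartheta)=\big(\vartheta-\max_\pi\nu_\pi\big)_+^3+\big(\min_\pi\nu_\pi-\vartheta\big)_+^3 .
$$

This is twice continuously differentiable, and $g''+g\ge0$. Since $\chi_f(\zeta)$ is linear in $f$, the function $G(f)=r\,g(\vartheta)$ satisfies the hypotheses of Theorem 2.3. It is nonnegative and vanishes at every $f_\pi$, so it vanishes on $\mathcal F(\mu,\sigma)$. This proves the bounds. Attainment follows from Theorem 2.4. ∎

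Since $\nu_\pi$ is a sum of terms that each depend only on $(j,\pi(j))$, both bounds are values of linear assignment problems. They can be computed without enumerating the permutations.

### 2.5. Discussion

The sharpness statements above hold for each individual $\mathcal A$, because only $\widetilde N$ is varied. They are relative to the data $\mu_j$ and $\sigma_j$. The bounds on real eigenvalues in [15, Corollary 2.2] involve the largest eigenvalues of $\widetilde N^{-1}A_{22}$ and $N^{-1}(\widetilde N+A_{22})$. These are not determined by our data, so for a particular $\widetilde N$ those bounds can supply additional information.

The proof of Theorem 2.4 uses only that $\widehat A$ is symmetric and nonsingular and that its Schur complement is positive definite. It therefore applies to any real symmetric $2\times2$ block matrix with these properties, under a block diagonal preconditioner whose first block is exact and whose second is symmetric positive definite.

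## 3. A maximum principle for symmetric pencils

We now prove Theorem 2.3. We work in the space of forms rather than with matrices, as Speyer does in his study of Horn's problem [17].

Let $\mathcal H\subset\mathcal V$ be the closed set of hyperbolic forms. For $f\in\mathcal H$, denote the zeros of $f(\cdot,\cos\theta,\sin\theta)$ by $x_1(\theta)\ge\dots\ge x_p(\theta)$. Let $\mathcal H^\circ$ be the set of forms for which these are distinct for every $\theta$. Simple real zeros persist under real perturbations and the circle is compact, so $\mathcal H^\circ$ is open in $\mathcal V$.

At a point of $\mathcal H^\circ$ we are free to move along straight lines. The difficulty is that a maximizer of $G$ need not lie in $\mathcal H^\circ$. We therefore add a small multiple of

$$
\Phi(f)=\int_0^{2\pi}\phi(\theta)\,d\theta,\qquad
\phi=\sum_{i<j}(x_i-x_j)=\sum_{j=1}^p(p+1-2j)\,x_j .
$$

This function is nonnegative and continuous on $\mathcal H$, and smooth on $\mathcal H^\circ$. We show that it has infinite slope at points outside $\mathcal H^\circ$, although a suitable sum of its second derivatives stays bounded below.

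### 3.1. Forms with a multiple zero

The following deformation is a heat flow version of the smoothing used by Nuij [13]. Its effect on the zeros of a univariate polynomial is classical, and we include the argument.

**Lemma 3.1.** *For $f\in\mathcal H$, let*

$$
f^\tau=\exp\big(-\tau(y^2+z^2)\partial_x^2\big)f\in\mathcal V .
$$

*Then $f^\tau\in\mathcal H^\circ$ for all $\tau>0$. If $f\notin\mathcal H^\circ$, then*

$$
\frac{\Phi(f^\tau)-\Phi(f)}{\tau}\to+\infty\qquad\text{as }\tau\downarrow0 .
$$

*Proof.* Fix $\theta$ and put $g_\tau=f^\tau(\cdot,\cos\theta,\sin\theta)=e^{-\tau\partial^2}g_0$.

If a nonconstant real polynomial $g$ has only real zeros, then $g'/g$ is nonreal off the real axis. So $g+sg'$ has only real zeros for real $s$. It follows that $1-\tau\partial^2/k$ preserves real-rootedness, and hence so does $e^{-\tau\partial^2}=\lim_{k\to\infty}(1-\tau\partial^2/k)^k$.

Suppose that $g_\tau$, with $\tau>0$, had a zero $x_0$ of multiplicity $r\ge2$. As $s\downarrow0$, the polynomial $s^{-r/2}g_{\tau-s}(x_0+\sqrt s\,u)$ would converge to a nonzero multiple of

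$$
e^{\partial^2}u^r=u^r+r(r-1)u^{r-2}+\cdots .
$$

The squares of the zeros of this limit sum to $-2r(r-1)<0$, so it has a nonreal zero. By Hurwitz's theorem, so would $g_{\tau-s}$ for small $s$, a contradiction. Thus $f^\tau\in\mathcal H^\circ$.

For $\tau>0$ the zeros of $g_\tau$ satisfy

$$
\partial_\tau x_j=\frac{g_\tau''(x_j)}{g_\tau'(x_j)}=2\sum_{i\ne j}\frac1{x_j-x_i},
\qquad\text{so that}\qquad
\partial_\tau\phi=4\sum_{i<j}\frac{j-i}{x_i-x_j}.
$$

Now let $f\notin\mathcal H^\circ$, say $x_k(\theta_0)=x_{k+1}(\theta_0)$. Write $\gamma_\tau(\theta)$ for the gap $x_k-x_{k+1}$ of $f^\tau$. All terms in the last sum are positive, so

$$
\frac{\Phi(f^\tau)-\Phi(f)}{\tau}\ge\int_0^{2\pi}\frac1\tau\int_0^\tau\frac{4}{\gamma_s(\theta)}\,ds\,d\theta .
$$

For each $\theta$ the inner average tends to $4/\gamma_0(\theta)\in(0,\infty]$. By Theorem 2.2, the zeros for $f$ are the eigenvalues of a symmetric matrix $X\cos\theta+Y\sin\theta$, and hence are Lipschitz in $\theta$. Thus $\gamma_0(\theta)\le L|\theta-\theta_0|$ for some $L$, and $\int_0^{2\pi}d\theta/\gamma_0=\infty$. Fatou's lemma completes the proof. ∎

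### 3.2. Directions that preserve the two spectra

Write $[X,Y]=XY-YX$. For real symmetric $X,Y$ and real skew-symmetric $S$, define the form of degree $p$

$$
h_S(x,y,z)=-z\operatorname{tr}\Big(S\,\big[Y,\operatorname{adj}(xI-yX-zY)\big]\Big).
\tag{3.1}
$$

It is the first-order change in (2.1) when $Y$ is rotated in the direction $S$. It vanishes when $z=0$. It also vanishes when $y=0$, because $Y$ commutes with $\operatorname{adj}(xI-zY)$. Adding a multiple of $h_S$ to $f$ therefore changes neither $f(\cdot,1,0)$ nor $f(\cdot,0,1)$.

Fix a basis $\mathcal S$ of the real skew-symmetric matrices that is orthonormal in the Frobenius inner product.

**Lemma 3.2.** *Let $f\in\mathcal H^\circ$ be given by (2.1). Then*

$$
\sum_{S\in\mathcal S}\frac{d^2}{ds^2}\Phi(f+sh_S)\Big|_{s=0}\ge-4\Phi(f).
$$

*Proof.* Let $y=\cos\theta$, $z=\sin\theta$, and $H=yX+zY$, and let primes denote derivatives in $\theta$. Let $\boldsymbol v_j$ be a real unit eigenvector of $H$ for $x_j$, and put $P_j=\boldsymbol v_j\boldsymbol v_j^T$. Since $\operatorname{adj}(xI-H)=f\sum_jP_j/(x-x_j)$, we have

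$$
h_S=-f\sum_j\frac{u_j^S}{x-x_j},\qquad u_j^S=z\operatorname{tr}\big(S[Y,P_j]\big).
$$

The zero $\xi_j^S(s)$ of $f+sh_S$ near $x_j$ solves

$$
(\xi-x_j)\Big(1-s\sum_{i\ne j}\frac{u_i^S}{\xi-x_i}\Big)=su_j^S .
$$

Hence

$$
\xi_j^S(s)=x_j+su_j^S+s^2\sum_{i\ne j}\frac{u_i^Su_j^S}{x_j-x_i}+O(s^3).
\tag{3.2}
$$

The matrices $[Y,P_j]$ are skew-symmetric. For $i\ne j$, Parseval's identity and $P_iP_j=0$ give

$$
\sum_{S\in\mathcal S}u_i^Su_j^S=-z^2\operatorname{tr}\big([Y,P_i][Y,P_j]\big)=-2z^2(\boldsymbol v_i^TY\boldsymbol v_j)^2 .
$$

Now $Y=zH+yH'$ and $\boldsymbol v_i^TH\boldsymbol v_j=0$, so

$$
\sum_{S\in\mathcal S}u_i^Su_j^S=-2y^2z^2(\boldsymbol v_i^TH'\boldsymbol v_j)^2 .
\tag{3.3}
$$

Since $H''=-H$, the second-order perturbation formula for a simple eigenvalue reads

$$
x_j''+x_j=2\sum_{i\ne j}\frac{(\boldsymbol v_i^TH'\boldsymbol v_j)^2}{x_j-x_i}.
\tag{3.4}
$$

Combining (3.2)–(3.4), we find that

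$$
\sum_{S\in\mathcal S}\frac{d^2\xi_j^S}{ds^2}\Big|_{s=0}=-\omega\,(x_j''+x_j),\qquad
\omega=2y^2z^2=\tfrac14(1-\cos4\theta).
$$

The zeros are smooth in $(s,\theta)$ for small $s$, and $2\pi$-periodic in $\theta$. We may therefore differentiate under the integral sign and integrate by parts twice:

$$
\sum_{S\in\mathcal S}\frac{d^2}{ds^2}\Phi(f+sh_S)\Big|_{s=0}
=-\int_0^{2\pi}\omega(\phi''+\phi)\,d\theta
=-\int_0^{2\pi}(\omega''+\omega)\phi\,d\theta .
$$

The result follows because $\phi\ge0$ and $\omega''+\omega=\frac14+\frac{15}4\cos4\theta\le4$. ∎

### 3.3. Proof of Theorem 2.3

Let $\|\cdot\|$ denote the Euclidean norm of a coefficient vector, and write $\mathcal F=\mathcal F(a,b)$. We show that, for each $\delta>0$, the function

$$
G_\delta(f)=G(f)+\delta\|f\|^2
$$

attains its maximum over $\mathcal F$ at some $f_\pi$. The first assertion then follows on letting $\delta\downarrow0$. The second follows by taking $G$ linear and using the separation theorem.

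Define

$$
d(f)=\Big\|f(x,1,0)-\prod_j(x-a_j)\Big\|^2+\Big\|f(x,0,1)-\prod_j(x-b_j)\Big\|^2 .
$$

By Theorem 2.2, $\mathcal F=\{f\in\mathcal H:d(f)=0\}$. A bound on $d(f)$ bounds the eigenvalues, and hence the norms, of $X$ and $Y$ in (2.1). The sets $\mathcal B_r=\{f\in\mathcal H:d(f)\le r\}$ are therefore compact, and they decrease to $\mathcal F$ as $r\downarrow0$. Fix $r>0$ so that $\mathcal B_r$ lies in the domain of $G$.

For $\varepsilon>0$, let $g_\varepsilon$ maximize

$$
J_\varepsilon=G_\delta+\varepsilon\Phi-\varepsilon^{-1}d
$$

over $\mathcal B_r$. Comparison with the points of $\mathcal F$ gives $J_\varepsilon(g_\varepsilon)\ge\max_{\mathcal F}G_\delta$. Since $G_\delta$ and $\Phi$ are bounded on $\mathcal B_r$, it follows that

$$
d(g_\varepsilon)=O(\varepsilon),\qquad G_\delta(g_\varepsilon)\ge\max_{\mathcal F}G_\delta-O(\varepsilon).
\tag{3.5}
$$

From now on $\varepsilon$ is small enough that $d(g_\varepsilon)<r$.

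We claim that $g_\varepsilon\in\mathcal H^\circ$. If not, apply Lemma 3.1 with $f=g_\varepsilon$. The path $f^\tau$ is polynomial in $\tau$ and stays in $\mathcal B_r$ for small $\tau\ge0$. Along it, $G_\delta$ and $d$ change by $O(\tau)$, while $\Phi$ increases faster than any multiple of $\tau$. This contradicts the maximality of $g_\varepsilon$.

Represent $g_\varepsilon$ as in (2.1) by real symmetric matrices $X_\varepsilon,Y_\varepsilon$, and let $h_S^\varepsilon$ be the corresponding forms (3.1). The function $d$ is constant along the line $g_\varepsilon+sh_S^\varepsilon$, and $\mathcal H^\circ$ is open. So this line lies in $\mathcal B_r$ for small $|s|$, and the second derivative of $J_\varepsilon$ along it is nonpositive at $s=0$. Summing over $S\in\mathcal S$, and using the hypothesis on $G$ and Lemma 3.2, we obtain

$$
2\delta\sum_{S\in\mathcal S}\|h_S^\varepsilon\|^2\le4\varepsilon\,\Phi(g_\varepsilon)=O(\varepsilon).
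\tag{3.6}
$$

Choose a sequence $\varepsilon\downarrow0$ along which $(X_\varepsilon,Y_\varepsilon)$ converges, say to $(X,Y)$. By (3.5), the form $g=\det(xI-yX-zY)$ lies in $\mathcal F$ and maximizes $G_\delta$ there. By (3.6), the forms $h_S$ for the pair $(X,Y)$ all vanish.

The commutator in (3.1) is skew-symmetric, so it must be zero for $z\ne0$, and by continuity also for $z=0$. Taking $y=1$, $z=0$, and $x$ large shows that $Y$ commutes with $(xI-X)^{-1}$, and hence with $X$. Therefore $g=f_\pi$ for some $\pi$. ∎

## 4. Examples

Both examples can be checked by hand. The first shows what is gained over (1.2), and the second shows a limit of the convex description.

*Example 4.1.* Let $A=\operatorname{diag}(1,0,1)$ and $B=[\,1\ \ 1\ \ 0\,]$. Then $N=I$ and $A_{22}=\operatorname{diag}(0,1)$. Suppose that $\widetilde N$ has eigenvalues $2$ and $\frac12$. Theorem 2.4 gives

$$
\det(\lambda I-\mathcal P_{cn}^{-1}\mathcal A)=(\lambda-1)\big(\lambda^3-s\lambda^2+\tfrac52\lambda-1\big),\qquad \tfrac32\le s\le3 .
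$$

Direct calculation confirms this, with $s=1+\widetilde N_{11}$. The nonreal eigenvalues thus lie on a curve, and any one nonunit eigenvalue determines the whole spectrum.

By contrast, (1.2) with $\frac12\le\mu\le2$ and $0\le\sigma\le1$ allows a two-dimensional region. It contains the points $(1\pm\mathrm i\sqrt3)/2$, which Theorem 2.6 excludes because $V(\mu,1)=\{\frac12\}$ and $V(\sigma,0)=\{0\}$.

Whenever $p=2$, the hull in Theorem 2.4 is a segment, and by connectedness every point of it is attained.

*Example 4.2.* Let $D=\operatorname{diag}(3,3,2,2)$, $R=[\,D^{1/2}-I\ \ \ D^{1/2}\,]$, $A=R^TR$, and $B=[\,I\ \ I\,]$. Then $N=I$ and $A_{22}=D$. Take $(\mu_j)=(2,2,1,1)$. Two of the polynomials $\chi_\pi$ are $\alpha^2$ and $\beta^2$, where

$$
\alpha=q(\lambda;2,3)\,q(\lambda;1,2),\qquad\beta=q(\lambda;2,2)\,q(\lambda;1,3).
$$

By (2.3), $\alpha-\beta=\lambda^2(\lambda-1)$. Since $\alpha(0)=1$ and $\alpha(1)=2$, the polynomials $\alpha$ and $\beta$ have no common zero, and so $(\alpha^2+\beta^2)/2$ has no real zero.

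However, by Remark 2.7, every attainable $\chi$ has only real zeros. The set of attainable polynomials can therefore be smaller than its convex hull. This is why Theorem 2.6(b) and Corollary 2.8 need arguments beyond Theorem 2.4.

## 5. Conclusion

We have replaced the Rayleigh quotient description of individual eigenvalues for the central-null preconditioner by an identity for the whole characteristic polynomial. In terms of the spectra of $N^{-1}\widetilde N$ and $N^{-1}A_{22}$, we determined the convex hull of the possible characteristic polynomials and the set of possible nonunit eigenvalues. We also gave attained bounds on the coefficients and on a smoothed counting function.

Three limitations remain. The proof gives no formula for the weights in (1.3). For $p\ge3$ we have not determined which points of the convex hull are attained. Finally, the results concern eigenvalues, which do not by themselves determine GMRES residuals for a nonnormal matrix.
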